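\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tl}{\underline{t}}
\newcommand{\tu}{\overline{t}}

\begin{document}

\title{Comparing ROC Curves of Estimated Predictive Indices:\\
In-Sample Inference without a Nondegeneracy Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hsu and Lieli (2021) proved that the in-sample receiver operating characteristic (ROC) curve of a fitted parametric index is asymptotically linear. Their theorem gives no usable approximation to the difference between two curves with the same influence function, which is the null case in a comparison of nested models. Under additional regularity conditions, we sharpen their representation and remove this restriction. A single simulation procedure gives confidence bands for the difference that are valid uniformly over nested, non-nested and nearly nested specifications, without sample splitting or a pretest. For nested logit models with an irrelevant regressor, the largest gap between the two sample curves has exact order $n^{-3/4}(\log n)^{1/2}$. We find its limit law and show that the bands shrink at the same rate with asymptotically exact coverage.

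\medskip
\noindent\textit{Keywords:} ROC curve, nested models, estimation effect, Bahadur--Kiefer remainder, multiplier bootstrap

\noindent\textit{JEL codes: C12, C25, C52}
\end{abstract}

\section{Introduction}

The receiver operating characteristic (ROC) curve of a predictive index reports the true positive rate that the index attains at each false positive rate. One of its main uses is to decide whether an additional predictor improves a classification model. The researcher fits the model with and without the predictor, draws both curves from the same data, and asks whether the gap between them exceeds sampling error.

Hsu and Lieli (2021, Proposition 6) provide the functional limit theory for an in-sample curve of this kind. They show that the centered curve, multiplied by $\sqrt n$, equals a normalized sum of influence functions up to a remainder that is uniformly $o_p(1)$. This justifies comparing two curves when the difference of their influence functions has positive variance. If the added predictor is irrelevant, however, the influence functions typically coincide, and the observed gap consists entirely of the two remainders. Hsu and Lieli point out this limitation and leave inference in the nested case open.

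Our central result, Proposition \ref{p:main}, solves this problem for uniform bands and dominance tests. We first evaluate the influence function at the fitted classification regions instead of their limits. For smooth first stage estimators this reduces the remainder to $O_p(n^{-1/2}\log n)$. We then prove that a Gaussian process built from these influence functions delivers valid critical values for the supremum of the difference of two curves. No lower bound on any variance is imposed. The data generating process may change with $n$, so the result covers the whole transition from degenerate to nondegenerate comparisons.

A second set of results describes the degenerate case for nested logit models. The largest gap between the sample curves, multiplied by $n^{3/4}(\log n)^{-1/2}$, converges in distribution to an explicit function of a normal vector. It follows that the remainder in Hsu and Lieli's theorem has the sharp order $n^{-1/4}(\log n)^{1/2}$. It also follows that no rescaling of the difference has a nonzero tight weak limit, so a functional central limit theorem cannot cover this case. When the larger model is correct, our dominance test detects any gap of larger order than $(\log n/n)^{2/3}$.

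The technical difficulty is that in the nested case the estimation error creates the process under study. The two rules disagree only because the estimated coefficients differ from their limits, so one cannot replace the estimates by those limits. We show instead that the statistic behaves as if the estimates came from an independent sample. At any false positive rate, only a small fraction of the observations are classified differently by the two rules, and these have little influence on the estimates. We make this precise by partitioning the range of the estimation error into $n^{o(1)}$ cells and applying, on each cell, a high-dimensional central limit theorem with a polynomial error bound.

The results have limitations. We need more smoothness and more moments than Hsu and Lieli do, as well as a rate in the linearization of the first stage. Like them, we assume random sampling and a parametric first stage, and we exclude a completely uninformative index. For one of our two targets, the band may be conservative along certain drifting sequences. The results are asymptotic; we have not optimized logarithmic factors and report no simulations.

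Several literatures bear on this paper. For an observed signal, the ROC process is studied by Hsieh and Turnbull (1996) and, in $L^1$, by Beare and Kaji (2026). Feng et al.\ (2019) derive the pointwise influence function with an estimated index and suggest estimating it with numerical derivatives, as we do. Demler et al.\ (2012) and Seshan et al.\ (2013) document the failure of the usual test for the area under the curve (AUC) in nested models. Heller et al.\ (2017) obtain a weighted chi-square null limit for the AUC difference; see also Lee (2021) and, for an uninformative model, Lieli and Hsu (2019). For likelihood comparisons, the degeneracy noted by Vuong (1989) has been overcome by Shi (2015) and Schennach and Wilhelm (2017); Hahn et al.\ (2026) treat panel models. These model comparison results concern scalar criteria. We know of no earlier result on the difference of entire fitted curves in the degenerate case.

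Our methods also have antecedents. The rate $n^{-3/4}(\log n)^{1/2}$ is familiar from the theory of quantile processes (Bahadur 1966, Kiefer 1970) and of P-P plots (Beirlant and Deheuvels 1990). The Gaussian approximation inequalities are those of Chernozhukov et al.\ (2017). The decoupling step is in the spirit of the asymptotic independence of sums and maxima (e.g., Hsing 1995). Adding a small term to a critical value to obtain uniformity is a device of Andrews and Shi (2013).

Section \ref{s:setup} introduces the framework. Section \ref{s:rep} gives the sharper representation and Section \ref{s:dist} the distribution theory. Section \ref{s:app} treats bands, dominance tests and nested logit models, and Section \ref{s:concl} concludes. All proofs are in the appendix.

\section{Evaluating and comparing binary predictions}\label{s:setup}

\subsection{Two indices and their ROC curves}

Let $P$ be the joint law of an outcome $Y\in\{0,1\}$ and a vector of predictors $X$. Write $\pi=P(Y=1)$ and let $P_y$ be the law of $X$ given $Y=y$. We compare two indices $G_1(x,b)$ and $G_2(x,b)$, where $b\in\R^p$ stacks the parameters of both models. For a false positive rate $t\in[0,1]$, the cutoff, the classification region and the ROC curve of model $j$ are
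\begin{gather*}
c_j(t,b)=\inf\{c:P_0(G_j(X,b)>c)\le t\},\qquad A_j(t,b)=\{x:G_j(x,b)>c_j(t,b)\},\\
R_j(t,b)=P_1A_j(t,b).
\end{gather*}
Replacing $P_0$ and $P_1$ by the empirical laws $\hat P_0$ and $\hat P_1$ of a sample of size $n$ defines $\hat c_j$, $\hat A_j$ and $\hat R_j$. Let $\hat\pi$ be the sample mean of $Y$, and put $\Delta=R_2-R_1$ and $\hat\Delta=\hat R_2-\hat R_1$.

The same sample yields an estimator $\hat\beta$ of a pseudo-true value $\beta^*$. The statistic $\hat\Delta(\cdot,\hat\beta)$ can be read as an estimator of two targets. The \emph{fitted difference} $\Delta(\cdot,\hat\beta)$ compares the performance on new data of the two rules that were actually estimated. The \emph{limiting difference} $\Delta(\cdot,\beta^*)$ is the target of Hsu and Lieli (2021). We treat both.

Throughout, $L=\log n$, $\Pn$ is the empirical measure of $(Y,X)$, and $\G_n=\sqrt n(\Pn-P)$. We write $\|f\|_2=(Pf^2)^{1/2}$ and $\|f\|_n=(\Pn f^2)^{1/2}$, and abbreviate ``with probability approaching one'' as w.p.a.1. When a function under $\G_n$ carries a random subscript, the process is computed first and the subscript is substituted afterwards.

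\subsection{The first order theory}

Let $\lambda_j(t,b)=\partial_tR_j(t,b)$ and $g_j(t)=\nabla_bR_j(t,\beta^*)$. Define the mean zero functions
\begin{gather*}
\kappa^1_{j,t,b}=\frac{y}{\pi}\big[1_{A_j(t,b)}(x)-R_j(t,b)\big],\qquad
\kappa^0_{j,t,b}=\frac{1-y}{1-\pi}\big[1_{A_j(t,b)}(x)-t\big],\\
\varphi_{j,t,b}=\kappa^1_{j,t,b}-\lambda_j(t,b)\kappa^0_{j,t,b},\qquad
\psi_{j,t}=\varphi_{j,t,\beta^*}+g_j(t)'\psi_\beta,
\end{gather*}
where $\psi_\beta$ is the influence function of $\hat\beta$. In this notation Hsu and Lieli's representation reads
\begin{equation}\label{e:HL}
\sqrt n\big[\hat R_j(t,\hat\beta)-R_j(t,\beta^*)\big]=\G_n\psi_{j,t}+o_p(1),
\end{equation}
uniformly over an interval on which the slope of the curve is bounded and bounded away from zero. We drop the subscript $j$ to denote differences: $\varphi_{t,b}=\varphi_{2,t,b}-\varphi_{1,t,b}$, $g=g_2-g_1$ and $\psi_t=\psi_{2,t}-\psi_{1,t}$. If $\psi_t=0$ for all $t$, then \eqref{e:HL} says only that the estimation error of $\hat\Delta$ is $o_p(n^{-1/2})$.

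\section{In-sample inference: a sharper representation}\label{s:rep}

\subsection{Technical assumptions}

Fix the dimension $p$, an interval $T=[\tl,\tu]\subseteq[0,1]$ with $\tl<\tu$, and constants $M,r>0$. The law $P$, and with it $\beta^*$ and $\psi_\beta$, may depend on $n$. Let $T(\delta)$ be the set of points of $[0,1]$ within distance $\delta$ of $T$, and let $B$ be the closed ball of radius $r$ around $\beta^*$.

\begin{assumption}\label{a:iid}
The observations $(Y_i,X_i)$, $i\le n$, are i.i.d.\ with law $P$, and $1/M\le\pi\le1-1/M$.
\end{assumption}

\begin{assumption}\label{a:first}
(i) $\sqrt n(\hat\beta-\beta^*)=\G_n\psi_\beta+O_p(r_n)$, where $r_n\le n^{-1/3}$, $P\psi_\beta=0$ and $P\|\psi_\beta\|^6\le M$.
(ii) An estimate $\hat\psi_\beta$ is available with $\Pn\|\hat\psi_\beta-\psi_\beta\|^2=O_p(n^{-2/3})$.
\end{assumption}

\begin{assumption}\label{a:vc}
For $j=1,2$, the function $G_j$ is continuous in $(x,b)$. The sets $\{x:G_j(x,b)>c\}$, $b\in B$, $c\in\R$, form a class of VC dimension at most $M$. For each $b\in B$, $G_j(X,b)$ has a continuous distribution function under $P_0$.
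\end{assumption}

\begin{assumption}\label{a:smooth}
For $j=1,2$, the following hold on $T(r)\times B$.
(i) $R_j$ has continuous partial derivatives up to order three, all bounded by $M$, and $\lambda_j\ge1/M$.
(ii) $P\{X\in A_j(t,b)\,\triangle\, A_j(t',b')\}\le M(|t-t'|+\|b-b'\|)$.
\end{assumption}

Neither model needs to be correctly specified. The covariance matrix of $\psi_\beta$ may be singular, as it usually is for nested models under the null. Each index is restricted separately; nothing is assumed about how far apart they are. Section \ref{s:logit} verifies all four assumptions for logit models.

\subsection{The representation}

Let $u_j(t)=P_0\hat A_j(t,\hat\beta)$. This is the true false positive rate of the fitted rule whose nominal rate is $t$.

\begin{proposition}\label{p:rep}
Suppose that Assumptions \ref{a:iid}--\ref{a:smooth} hold. Then for $j=1,2$, uniformly in $t\in T$, we have $u_j(t)-t=O_p(n^{-1/2})$ and
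\begin{align*}
\text{(i)}&\quad \sqrt n\big[\hat R_j(t,\hat\beta)-R_j(t,\hat\beta)\big]=\G_n\varphi_{j,u_j(t),\hat\beta}+O_p(L/\sqrt n);\\
\text{(ii)}&\quad \sqrt n\big[\hat R_j(t,\hat\beta)-R_j(t,\beta^*)\big]=\G_n\varphi_{j,u_j(t),\hat\beta}+g_j(t)'\G_n\psi_\beta+O_p(r_n+L/\sqrt n);\\
\text{(iii)}&\quad \sqrt n\big[\hat R_j(t,\hat\beta)-R_j(t,\beta^*)\big]=\G_n\psi_{j,t}+O_p(n^{-1/4}\sqrt L).
\end{align*}
\end{proposition}

\paragraph{Remarks}
\begin{enumerate}
\item Part (iii) is \eqref{e:HL} with a rate. Proposition \ref{p:logit} shows that the rate cannot be improved.
\item Part (ii) identifies the leading term of the remainder in \eqref{e:HL}. It is the increment of the empirical process between the limiting and the fitted regions. This term drives a nested comparison.
\item The leading terms in (i) and (ii) are not sums of independent variables, because their subscripts depend on the data. Finding their distribution is the main task.
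\end{enumerate}

\section{In-sample inference: distribution theory}\label{s:dist}

\subsection{The simulated processes}

Set $h=n^{-1/3}$ and let $\iota_k$ be the $k$th unit vector. Estimate $\lambda_j$ and the components of $g_j$ by
\[
\hat\lambda_j(t)=\frac{\hat R_j(t+h,\hat\beta)-\hat R_j(t,\hat\beta)}{h},\qquad
\hat g_{j,k}(t)=\frac{\hat R_j(t,\hat\beta+h\iota_k)-\hat R_j(t,\hat\beta)}{h},
\]
using a backward difference for $\hat\lambda_j$ if $t+h>1$. With $\hat A=\hat A_j(t,\hat\beta)$, let
\[
\hat\varphi_{j,t}=\frac{y}{\hat\pi}\big[1_{\hat A}(x)-\hat P_1\hat A\big]-\hat\lambda_j(t)\frac{1-y}{1-\hat\pi}\big[1_{\hat A}(x)-\hat P_0\hat A\big].
\]
Put $\hat\varphi_t=\hat\varphi_{2,t}-\hat\varphi_{1,t}$, $\hat g=\hat g_2-\hat g_1$ and $\hat\psi_t=\hat\varphi_t+\hat g(t)'\hat\psi_\beta$. Draw i.i.d.\ $N(0,1)$ variables $e_i$, independent of the data, and write $\G_n^ef=n^{-1/2}\sum_ie_if(Y_i,X_i)$. Apart from the accuracy required of the derivative estimates, this is the multiplier construction of Hsu and Lieli (2021).

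Let $\langle f\rangle$ denote either $\sup_{t\in T}|f(t)|$ or $\sup_{t\in T}f(t)$; every statement below holds for both choices. The statistics for the two targets and their simulated versions are
\begin{align*}
S&=\sqrt n\,\big\langle\hat\Delta(\cdot,\hat\beta)-\Delta(\cdot,\hat\beta)\big\rangle,& S_e&=\langle\G_n^e\hat\varphi_\cdot\rangle,\\
S^*&=\sqrt n\,\big\langle\hat\Delta(\cdot,\hat\beta)-\Delta(\cdot,\beta^*)\big\rangle,& S_e^*&=\langle\G_n^e\hat\psi_\cdot\rangle.
\end{align*}
Let $\hat q(a)$ and $\hat q^*(a)$ be the $a$-quantiles of $S_e$ and $S_e^*$ given the data. Finally, define
\begin{gather*}
\hat\sigma=\sup_{t\in T}\|\hat\varphi_t\|_n,\qquad \hat s=\sup_{t\in T}\|\hat\psi_t\|_n,\qquad \hat\gamma=\sup_{t\in T}\|\hat g(t)'\hat\psi_\beta\|_n,\\
\eta=n^{-1/4}L^{-5},\qquad \hat\rho=\eta+L\min\{\hat\gamma,n^{-1/4}\}.
\end{gather*}

\subsection{The main result}

We say that the pair $(S,\hat q)$ is \emph{calibrated within} $\delta_n\ge0$ if, for every $a\in(1/2,1)$,
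\begin{equation}\label{e:cal}
\liminf_{n\to\infty}\Pr\{S\le\hat q(a)+\delta_n\}\ \ge\ a\ \ge\ \limsup_{n\to\infty}\Pr\{S\le\hat q(a)-\delta_n\}.
\end{equation}
The first inequality says that $\hat q(a)+\delta_n$ is a valid critical value. The second says that it cannot be lowered by $2\delta_n$ and still have limiting coverage above $a$.

\begin{proposition}\label{p:main}
Suppose that Assumptions \ref{a:iid}--\ref{a:smooth} hold. Then:

(i) $(S,\hat q)$ is calibrated within $\eta$.

(ii) $(S^*,\hat q^*)$ is calibrated within $\hat\rho$.

(iii) If $\hat\sigma\ge L^3\eta$ w.p.a.1, both probabilities in \eqref{e:cal} converge to $a$ in case (i). If $\hat s\ge L^3\hat\rho$ w.p.a.1, both converge to $a$ in case (ii).
\end{proposition}

\paragraph{Remarks}
\begin{enumerate}
\item Parts (i) and (ii) involve no variance condition. Since $P$ may vary with $n$, they hold uniformly over any family of laws on which the assumptions hold uniformly.
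\item The quantile $\hat q$ is the one that would be used if the sample were an independent test set. Part (i) thus says that, for the fitted difference, reusing the training data is asymptotically harmless even for nested models. The tolerance $\eta$ is of smaller order than the statistic in the nested case, which is $n^{-1/4}\sqrt L$.
\item The condition $\hat s\ge L^3\hat\rho$ holds w.p.a.1 if $\sup_T\|\psi_t\|_2$ is bounded away from zero; see \eqref{e:scale} below. This is the case covered by \eqref{e:HL}. Under the conditions of part (iii), the corrections $\eta$ and $\hat\rho$ can be dropped without changing the limiting coverage.
\item The extra term in $\hat\rho$ protects against sequences along which the two leading terms in Proposition \ref{p:rep}(ii) have differences of comparable size. Both depend on $\hat\beta$, and the simulation does not reproduce this dependence. Along such sequences we prove validity but not exactness.
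\end{enumerate}

\section{Applications}\label{s:app}

\subsection{Confidence bands and a dominance test}

Take $\langle f\rangle=\sup_T|f|$ and $\alpha\in(0,1/2)$. By Proposition \ref{p:main}, the bands
\begin{equation}\label{e:bands}
\hat\Delta(t,\hat\beta)\pm\frac{\hat q(1-\alpha)+\eta}{\sqrt n}
\qquad\text{and}\qquad
\hat\Delta(t,\hat\beta)\pm\frac{\hat q^*(1-\alpha)+\hat\rho}{\sqrt n},\qquad t\in T,
\end{equation}
cover the fitted and the limiting difference, respectively, with asymptotic probability at least $1-\alpha$. Integrating either band gives a valid, though possibly conservative, interval for the difference of partial AUCs.

To test the hypothesis $H_0$ that $R_2(t,\beta^*)\le R_1(t,\beta^*)$ for all $t\in T$, take $\langle f\rangle=\sup_Tf$ and
\begin{equation}\label{e:test}
\text{reject if }\ \sqrt n\sup_{t\in T}\hat\Delta(t,\hat\beta)>\hat q^*(1-\alpha)+\hat\rho .
\end{equation}
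Under $H_0$ the left side is at most $S^*$. The asymptotic size is therefore at most $\alpha$, whether or not the models are nested.

\subsection{Nested logit models}\label{s:logit}

Let $X=(V,W')'$, where $V$ is scalar and $W=(W_1',W_2')'$ with $W_2$ nonempty. Model 1 is a logit regression on a constant, $V$ and $W_1$. Model 2 adds $W_2$. Both are estimated by maximum likelihood, and $\hat\psi_\beta$ is the plug-in estimate of the stacked influence function. Let $\tilde X=(1,X')'$ and suppose that $T\subset(0,1)$.

\begin{assumption}\label{a:logit}
(i) $E\|X\|^6\le M$ and the eigenvalues of $E\tilde X\tilde X'$ are at least $1/M$. The population log likelihoods have maximizers $\beta_1^*$ and $\beta_2^*$ of norm at most $M$, and in each the coefficient on $V$ is at least $1/M$.

(ii) $P(Y=y,V\in dv\mid W=w)=f_y(v|w)\,dv$ for $y=0,1$. Each $f_y$ is twice continuously differentiable in $v$, and it and its two derivatives are bounded by $M$. For a fixed positive decreasing function $\underline f$, $f_y(v|w)\ge\underline f(|v|+\|w\|)$.
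\end{assumption}

Both models may be misspecified, $W$ may be discrete, and normal predictors are allowed. Dropping the intercept and dividing by the coefficient on $V$ turns index $j$ into $V+W'\vartheta_j(b)$ without changing its ROC curve; $\vartheta_1$ has zeros in the positions of $W_2$. Write $\vartheta_j^*=\vartheta_j(\beta^*)$ and $d(b)=\vartheta_2(b)-\vartheta_1(b)$.

Suppose for a moment that $P$ is fixed and $\vartheta_1^*=\vartheta_2^*=\vartheta^*$. Let $c_t$ be the cutoff of $V+W'\vartheta^*$ at rate $t$ and $\lambda(t)$ the slope of its ROC curve. Put $f_{y,t}(W)=f_y(c_t-W'\vartheta^*|W)$ and $\mu(t)=E[Wf_{0,t}(W)]/E[f_{0,t}(W)]$, and define
\[
\nu(t,z)=E\left[\,\big|(W-\mu(t))'z\big|\left(\frac{f_{1,t}(W)}{\pi^2}+\frac{\lambda(t)^2f_{0,t}(W)}{(1-\pi)^2}\right)\right],\qquad
\omega(z)=\sup_{t\in T}\nu(t,z)^{1/2}.
\]
Let $\xi$ be the normal limit of $\sqrt n\,d(\hat\beta)$.

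\begin{proposition}\label{p:logit}
Suppose that the sample is i.i.d.\ and Assumption \ref{a:logit} holds.

(i) Assumptions \ref{a:iid}--\ref{a:smooth} hold with $r_n=n^{-1/2}$ and suitable constants. The coverage probability of the first band in \eqref{e:bands} tends to $1-\alpha$ along every sequence of laws.

(ii) For every fixed $P$, the coverage probability of the second band tends to $1-\alpha$.

(iii) Let $P$ be fixed with $\vartheta_1^*=\vartheta_2^*$. Then $\omega(\xi)>0$ almost surely and
\[
n^{1/4}L^{-1/2}\big(S,\ \hat q(1-\alpha)+\eta\big)\to_d\big(\omega(\xi),\omega(\xi)\big).
\]
If also $\psi_t=0$ a.s.\ for all $t\in T$, the same limit holds for $(S^*,\hat q^*(1-\alpha)+\hat\rho)$. In that case
\begin{equation}\label{e:kiefer}
\frac{n^{3/4}}{\sqrt{\log n}}\ \sup_{t\in T}\big|\hat R_2(t,\hat\beta)-\hat R_1(t,\hat\beta)\big|\to_d\omega(\xi),
\end{equation}
whereas $\hat\Delta(t,\hat\beta)=O_p(n^{-3/4})$ at each fixed $t\in T$.

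(iv) Suppose that model 2 is correctly specified and $(n/L)^{2/3}\sup_T\Delta(t,\beta^*)\to\infty$. Then the test \eqref{e:test} rejects w.p.a.1.
\end{proposition}

\paragraph{Remarks}
\begin{enumerate}
\item The hypotheses of \eqref{e:kiefer} hold in the two leading null cases. The first is that model 1 is correct for $P(Y=1|X)$. Then $\vartheta^*$ maximizes the ROC curve at every $t$, so $g_1=g_2=0$. The second is that $W_2$ is independent of $(Y,V,W_1)$, with model 1 possibly misspecified. After centering $W_2$, the Hessian of model 2 is block diagonal. The common coefficients then have the same influence function in both models, and the curve has zero derivative in the coefficients of $W_2$.
\item In \eqref{e:kiefer}, $\sqrt n\hat\Delta$ is the difference of the two remainders in \eqref{e:HL}. Hence the rate in Proposition \ref{p:rep}(iii) is sharp.
\item In the same setting, suppose that a deterministic multiple of $\hat\Delta(\cdot,\hat\beta)$ has a tight weak limit in $\ell^\infty(T)$. By \eqref{e:kiefer} the multiplier is $O(n^{3/4}L^{-1/2})$. The pointwise rate then forces every marginal of the limit, and hence the limit itself, to be zero.
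\item The alternatives in (iv) can be much closer to the null than the $n^{-1/2}$ resolution of \eqref{e:HL}. A Wald test on the coefficients of $W_2$ is more powerful still when model 2 is correct, but under misspecification it does not test a hypothesis about ROC curves.
\end{enumerate}

\section{Conclusions}\label{s:concl}

Evaluating the influence function at the fitted classification regions captures the leading part of the remainder in the first order theory. The resulting process can be simulated as though the regions were fixed. This gives bands and dominance tests for fitted ROC curves that need no nondegeneracy condition and adapt to the faster rate of a nested comparison. We have not treated dependent data, nonparametric first stages, or sharp uniform inference on the AUC difference.

\section*{References}
\begin{list}{}{\leftmargin 8mm \itemindent -8mm \itemsep 1pt}
\item Andrews, D.W.K.\ and X.\ Shi (2013): ``Inference Based on Conditional Moment Inequalities''. \textit{Econometrica}, 81: 609--666.
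\item Bahadur, R.R.\ (1966): ``A Note on Quantiles in Large Samples''. \textit{Annals of Mathematical Statistics}, 37: 577--580.
\item Beare, B.K.\ and T.\ Kaji (2026): ``Convergence in Distribution of the P-P Process in $L^1[0,1]$''. arXiv:2601.18390.
\item Beirlant, J.\ and P.\ Deheuvels (1990): ``On the Approximation of P-P and Q-Q Plot Processes by Brownian Bridges''. \textit{Statistics and Probability Letters}, 9: 241--251.
\item Boucheron, S., O.\ Bousquet and G.\ Lugosi (2005): ``Theory of Classification: A Survey of Some Recent Advances''. \textit{ESAIM: Probability and Statistics}, 9: 323--375.
\item Chernozhukov, V., D.\ Chetverikov and K.\ Kato (2017): ``Central Limit Theorems and Bootstrap in High Dimensions''. \textit{Annals of Probability}, 45: 2309--2352.
\item Demler, O.V., M.J.\ Pencina and R.B.\ D'Agostino (2012): ``Misuse of DeLong Test to Compare AUCs for Nested Models''. \textit{Statistics in Medicine}, 31: 2577--2587.
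\item Feng, K., H.\ Hong, K.\ Tang and J.\ Wang (2019): ``Decision Making with Machine Learning and ROC Curves''. arXiv:1905.02810.
\item Hahn, J., Z.\ Liao, K.\ Menzel and Q.\ Vuong (2026): ``Model Selection in Panel Data Models: A Generalization of the Vuong Test''. arXiv:2601.22354.
\item Heller, G., V.E.\ Seshan, C.S.\ Moskowitz and M.\ G\"onen (2017): ``Inference for the Difference in the Area under the ROC Curve Derived from Nested Binary Regression Models''. \textit{Biostatistics}, 18: 260--274.
\item Hsieh, F.\ and B.W.\ Turnbull (1996): ``Nonparametric and Semiparametric Estimation of the Receiver Operating Characteristic Curve''. \textit{Annals of Statistics}, 24: 25--40.
\item Hsing, T.\ (1995): ``A Note on the Asymptotic Independence of the Sum and Maximum of Strongly Mixing Stationary Random Variables''. \textit{Annals of Probability}, 23: 938--947.
\item Hsu, Y.-C.\ and R.P.\ Lieli (2021): ``Inference for ROC Curves Based on Estimated Predictive Indices''. arXiv:2112.01772.
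\item Kiefer, J.\ (1970): ``Deviations between the Sample Quantile Process and the Sample df''. In \textit{Nonparametric Techniques in Statistical Inference}, 299--319. Cambridge University Press.
\item Lee, C.Y.\ (2021): ``Nested Logistic Regression Models and $\Delta$AUC Applications: Change-Point Analysis''. \textit{Statistical Methods in Medical Research}, 30: 1654--1666.
\item Lieli, R.P.\ and Y.-C.\ Hsu (2019): ``Using the Area under an Estimated ROC Curve to Test the Adequacy of Binary Predictors''. \textit{Journal of Nonparametric Statistics}, 31: 100--130.
\item Schennach, S.M.\ and D.\ Wilhelm (2017): ``A Simple Parametric Model Selection Test''. \textit{Journal of the American Statistical Association}, 112: 1663--1674.
\item Seshan, V.E., M.\ G\"onen and C.B.\ Begg (2013): ``Comparing ROC Curves Derived from Regression Models''. \textit{Statistics in Medicine}, 32: 1483--1493.
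\item Shi, X.\ (2015): ``A Nondegenerate Vuong Test''. \textit{Quantitative Economics}, 6: 85--121.
\item van der Vaart, A.W.\ and J.A.\ Wellner (1996): \textit{Weak Convergence and Empirical Processes}. Springer.
\item Vuong, Q.H.\ (1989): ``Likelihood Ratio Tests for Model Selection and Non-Nested Hypotheses''. \textit{Econometrica}, 57: 307--333.
\end{list}

\appendix
\numberwithin{equation}{section}

\section{Auxiliary lemmas}

The letters $C$ and $c_0$ denote large and small positive constants that do not depend on $n$ and may change from line to line. The symbol $\Hh$ stands for either $\G_n$ or $\G_n^e$, and $\G$ is the centered Gaussian process with covariance $Pff'-PfPf'$. Probabilities are outer probabilities where necessary. For a finite vector, $\langle\cdot\rangle$ is the largest absolute entry or the largest entry, matching the choice made in the text.

Let $\mathcal D$ be the class of events $\{Y=y,\ X\in A\setminus A'\}$. Here $y\in\{0,1\}$, and each of $A$ and $A'$ has the form $\{G_j(\cdot,b)>c\}$ with $j\in\{1,2\}$, $b\in B$ and $c\in[-\infty,\infty]$.

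\begin{lemma}\label{l:vc}
Suppose that Assumptions \ref{a:iid}, \ref{a:vc} and \ref{a:smooth} hold.

(a) $\sup_{D\in\mathcal D}|\G_n1_D|=O_p(1)$. Moreover, w.p.a.1, for all $D\in\mathcal D$,
\[
\Pn D\le C(PD+L/n)\qquad\text{and}\qquad|\Hh1_D|\le C\sqrt{L(PD+L/n)}.
\]

(b) Let $f_{t,b}$ be any of $\kappa^0_{j,t,b}$, $\kappa^1_{j,t,b}$ and $\varphi_{j,t,b}$, and let $L/n\le\delta_n\le1$. The supremum of $|\Hh(f_{t,b}-f_{t',b'})|$ over pairs in $T(r)\times B$ at distance $O_p(\delta_n)$ is $O_p(\sqrt{L\delta_n})$. The same holds with $\G$ in place of $\Hh$.
\end{lemma}

\begin{proof}
(a) The class $\mathcal D$ has bounded VC dimension. By Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996), any subclass whose members lie in a set $D_0$ satisfies
\begin{equation}\label{e:env}
E\sup_D|\G_n1_D|\le C\sqrt{PD_0}.
\end{equation}
This gives the first claim. By Sauer's lemma, the number $\mathcal S$ of subsets that $\mathcal D$ can pick out of $2n$ points is at most $Cn^C$. Let $\ell=[\log\mathcal S+\log(4n)]/n$, so that $\ell\le CL/n$. The relative deviation inequalities (Boucheron et al.\ 2005, Theorem 5.1) state that, with probability at least $1-2/n$, all $D\in\mathcal D$ satisfy
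\[
PD-\Pn D\le2\sqrt{\ell\,PD},\qquad \Pn D-PD\le2\sqrt{\ell\,\Pn D}.
\]
These imply the bounds on $\Pn D$ and $\G_n1_D$. Given the data, there are at most $Cn^C$ distinct variables $\G_n^e1_D$, each $N(0,\Pn D)$. A union bound completes the proof.

(b) Consider two points at distance at most $\delta$. By Assumption \ref{a:smooth}, $f_{t,b}-f_{t',b'}$ is a combination of boundedly many indicators from $\mathcal D$. In each term, either the coefficient is bounded and the event has probability at most $C\delta$, or the coefficient is at most $C\delta$. Apply (a) with $\delta$ a large multiple of $\delta_n$. The same decomposition gives $\|f_{t,b}-f_{t',b'}\|_2\le C\sqrt\delta$, so Dudley's entropy bound gives the claim for $\G$.
\end{proof}

We use three inequalities from Chernozhukov et al.\ (2017), for vectors in $\R^N$ with $N\ge3$. Rectangles are products of intervals.
\begin{itemize}
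\item[(F1)] (Proposition 2.1.) Let $U_i$ be i.i.d.\ centered vectors whose coordinates have unit variance and are bounded by $K$. Then $n^{-1/2}\sum_iU_i$ and the centered normal vector with the same covariance assign to any rectangle probabilities that differ by at most $C(K^2\log^7(Nn)/n)^{1/6}$.
\item[(F2)] (The Gaussian comparison behind Theorem 4.1; see Remark 4.1.) Take two centered normal vectors, one with unit variances, whose covariances differ entrywise by at most $\delta$. Their probabilities of any rectangle differ by at most $C\delta^{1/3}\log^{2/3}N$.
\item[(F3)] (Nazarov's inequality, Lemma A.1.) If $Z$ is centered normal with all standard deviations at least $v>0$, then $\Pr(x<\max_kZ_k\le x+\delta)\le C\delta\sqrt{\log N}/v$ for all $x$ and $\delta>0$.
\end{itemize}

To handle small variances we add a little noise, which is used only in the proofs. Let $\tau=e^{-\sqrt L}$. Then $\tau$ is of smaller order than any negative power of $L$, while $1/\tau=n^{o(1)}$. Attach to each observation independent random signs $\zeta_1,\dots,\zeta_n$ and a further vector $\zeta'$ of $p+2$ signs, all independent of the data and the multipliers. The processes $\G_n$, $\G_n^e$ and $\G$ extend to functions of the enlarged observation.

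A \emph{list} is a deterministic sequence $\F=(f_1,\dots,f_n)$ of mean zero functions of $(Y,X)$ bounded by $Cn^{1/5}$. Put
\[
\tilde f_k=f_k+\tau n^{-1/4}\zeta_k,\qquad Q_\Hh(\F)=\big\langle(\Hh\tilde f_k)_{k\le n}\big\rangle .
\]
Let $F_\F$ be the distribution function of $Q_\G(\F)$, which is continuous. By Hoeffding's inequality and the normal tail bound, $\max_k|\Hh\zeta_k|$ and $\max_k|\G\zeta_k|$ are $O_p(\sqrt L)$. The noise therefore changes these statistics by $o_p(\eta)$, simultaneously for all lists.

\begin{lemma}\label{l:clt}
For large $n$ and every list $\F$:

(a) $\sup_x|\Pr\{Q_{\G_n}(\F)\le x\}-F_\F(x)|\le n^{-c_0}$.

(b) With probability at least $1-1/n$, the distribution function of $Q_{\G_n^e}(\F)$ given the data and the signs is uniformly within $n^{-c_0}$ of $F_\F$.

(c) Let $\chi$ be a mean zero function of $(Y,X)$ with values in $\R^{p+2}$. Suppose that $\|\chi\|\le Cn^{1/5}$ and $\max_k\|Pf_k\chi\|\le Cn^{-4/15}$. Put $\tilde\chi=\chi+\tau^3\zeta'$. Then for every rectangle $\Pi$ and every $x$,
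\[
\big|\Pr\{\G_n\tilde\chi\in\Pi,\ Q_{\G_n}(\F)\le x\}-\Pr\{\G_n\tilde\chi\in\Pi\}F_\F(x)\big|\le n^{-c_0}.
\]
\end{lemma}

\begin{proof}
All the events are rectangles, and they remain rectangles when each coordinate is divided by its standard deviation. The standard deviations are at least $\tau n^{-1/4}$ for $\tilde f_k$ and at least $\tau^3$ for the coordinates of $\tilde\chi$. The standardized coordinates are thus bounded by $n^{0.46}$ for large $n$, and (F1) gives (a).

A product of two standardized coordinates has absolute value and second moment at most $n^{0.92}$. By Bernstein's inequality, with probability at least $1-1/n$ the sample means of all such products are within $Cn^{-0.04}\sqrt L$ of their expectations. These sample means are the conditional covariances under $\G_n^e$, so (F2) gives (b).

For (c), apply (F1) to the joint vector. Each correlation between the two blocks is at most $Cn^{-4/15}/(\tau^4n^{-1/4})=Cn^{-1/60}\tau^{-4}$. By (F2) these correlations can be set to zero at a polynomially small cost, which makes the two normal blocks independent. Finally, apply (F1) to $\tilde\chi$ alone.
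\end{proof}

\begin{lemma}\label{l:space}
Fix $1/2<a<a'<1$. For large $n$, w.p.a.1,
\[
\hat q(a')-\hat q(a)\ge\hat\sigma/L^2\qquad\text{and}\qquad\hat q^*(a')-\hat q^*(a)\ge\hat s/L^2 .
\]
Hence if $(S,\hat q)$ is calibrated within $\delta_n$ and $\hat\sigma\ge L^3\delta_n$ w.p.a.1, both probabilities in \eqref{e:cal} tend to $a$. The same holds for $(S^*,\hat q^*)$ with $\hat s$.
\end{lemma}

\begin{proof}
Let $n_0$ be the number of observations with $Y_i=0$. The sets $\hat A_j(t,b)$ depend on $t$ only through $\lfloor n_0t\rfloor$, so there are at most $Cn$ distinct functions $\hat\varphi_t$ and $\hat\psi_t$. Given the data, $S_e$ is therefore the maximum of at most $Cn$ centered normal variables, negatives included in the two-sided case. Their largest standard deviation is $\hat\sigma$. The claim is trivial if $\hat\sigma=0$, so rescale to $\hat\sigma=1$.

Then $\hat q(a)\ge z_a>0$, where $z_a$ is the standard normal quantile, and the conditional law of $S_e$ has no atom at $\hat q(a)$. The variables with standard deviation below $1/L$ all stay below $z_a$, except with probability at most $Cn\exp(-z_a^2L^2/2)$. By (F3), the maximum of the others falls in $(\hat q(a),\hat q(a)+L^{-2}]$ with probability at most $CL^{-1/2}$. So the conditional probability of $S_e\le\hat q(a)+L^{-2}$ is $a+o(1)<a'$. The proof for $\hat q^*$ is identical.

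For the last claim, fix a small $\varepsilon>0$. Then w.p.a.1 we have $\hat q(a)+\delta_n\le\hat q(a+\varepsilon)-\delta_n$ and $\hat q(a)-\delta_n\ge\hat q(a-\varepsilon)+\delta_n$. Apply \eqref{e:cal} at $a\pm\varepsilon$ and let $\varepsilon\to0$.
\end{proof}

\begin{lemma}\label{l:transfer}
Let $\delta_n>0$ be deterministic. Suppose that $S-S'=o_p(\delta_n)$ and $S_e-S_e'=o_p(\delta_n)$, and let $\hat q'$ be the quantile function of $S_e'$ given the data and the signs. Then for all small $\varepsilon>0$, w.p.a.1,
\[
\hat q'(a-\varepsilon)-\varepsilon\delta_n\le\hat q(a)\le\hat q'(a+\varepsilon)+\varepsilon\delta_n .
\]
If $(S',\hat q')$ is calibrated within every positive constant multiple of $\delta_n$, then so is $(S,\hat q)$. The same holds with $(S^*,S_e^*,\hat q^*)$ in place of $(S,S_e,\hat q)$.
\end{lemma}

\begin{proof}
By Markov's inequality, the conditional probability of $|S_e-S_e'|>\varepsilon\delta_n$ is below $\varepsilon$ w.p.a.1. This gives the display. Combine it with $|S-S'|\le\varepsilon\delta_n$ w.p.a.1, apply \eqref{e:cal} to $(S',\hat q')$ at $a\pm\varepsilon$, and let $\varepsilon\to0$.
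\end{proof}

\section{Proofs of the propositions}

\subsection*{Proof of Proposition \ref{p:rep}}

We suppress $j$. All bounds are uniform over $(t,b)\in T(r/2)\times B$. We work on the event of Lemma \ref{l:vc}(a) and use $\hat\pi-\pi=O_p(n^{-1/2})$. Write $\hat c=\hat c(t,b)$, $\hat A=\hat A(t,b)$ and $u=u(t,b)=P_0\hat A$.

If $t=1$, then $u=1$ and $\hat A=A(u,b)$ is the whole space. If $t<1$, then for every $c<\hat c$,
\[
0\le t-\hat P_0\hat A\le\hat P_0\{c<G(\cdot,b)\le\hat c\}\le C\big(P_0\{c<G(\cdot,b)\le\hat c\}+L/n\big).
\]
Letting $c\uparrow\hat c$ gives $|\hat P_0\hat A-t|\le CL/n$. Hence $u-t=O_p(n^{-1/2})$.

We have $\hat A\subseteq A(u,b)$, because $c(u,b)\le\hat c$. We claim that
\begin{equation}\label{e:null}
P\{X\in A(u,b)\setminus\hat A\}=0 .
\end{equation}
If $u>0$, then $A(u',b)\subseteq\hat A$ for all $u'<u$. Assumption \ref{a:smooth}(ii) gives \eqref{e:null} as $u'\uparrow u$. If $u=0$, the set $A(0,b)$ is open and $P_0$-null, so it misses the support of $P_0$. Almost surely every $X_i$ with $Y_i=0$ lies in that support, and $\hat c$ is the index value of one of them. Thus $\hat c\le c(0,b)$ and the two sets coincide.

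By \eqref{e:null} and Lemma \ref{l:vc}(a), $\hat P_1A(u,b)=\hat R(t,b)+O(L/n)$ and $\hat P_0A(u,b)=t+O(L/n)$. Also $\sqrt n(\hat P_1-P_1)A(u,b)=(\pi/\hat\pi)\G_n\kappa^1_{u,b}$, and similarly for $y=0$. Therefore
\begin{equation}\label{e:two}
\begin{aligned}
\sqrt n\big[\hat R(t,b)-R(u,b)\big]&=\G_n\kappa^1_{u,b}+O_p(L/\sqrt n),\\
\sqrt n\,(t-u)&=\G_n\kappa^0_{u,b}+O_p(L/\sqrt n).
\end{aligned}
\end{equation}
Since $R(u,b)-R(t,b)=\lambda(u,b)(u-t)+O_p(1/n)$, we obtain
\begin{equation}\label{e:unif}
\sqrt n\big[\hat R(t,b)-R(t,b)\big]=\G_n\varphi_{u(t,b),b}+O_p(L/\sqrt n).
\end{equation}
Setting $b=\hat\beta$ proves (i). Part (ii) follows from $R(t,\hat\beta)-R(t,\beta^*)=g(t)'(\hat\beta-\beta^*)+O_p(1/n)$ and Assumption \ref{a:first}(i). Part (iii) follows from (ii) and Lemma \ref{l:vc}(b) with $\delta_n=n^{-1/2}$. \qed

\subsection*{Proof of Proposition \ref{p:main}}

Part (iii) follows from (i), (ii) and Lemma \ref{l:space}. In proving (i) and (ii) we may pass to subsequences, so in each case distinction we assume that one case holds for all $n$. Bounds involving $t$ are uniform over $T$. Define
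\[
\sigma=\sup_T\|\varphi_{t,\beta^*}\|_2,\qquad s=\sup_T\|\psi_t\|_2,\qquad\gamma=\sup_T\|g(t)'\psi_\beta\|_2 .
\]

\paragraph{Step 1: estimated quantities.}
Apply \eqref{e:unif} at the two points of each difference quotient. The corresponding arguments $(u,b)$ are $O_p(h)$ apart. By Lemma \ref{l:vc}(b), the stochastic error of the quotient is $O_p(\sqrt{Lh}/(h\sqrt n))$, and its bias is $O_p(h)$. Thus
\[
|\hat\lambda_j(t)-\lambda_j(u_j(t),\hat\beta)|+\|\hat g_j(t)-g_j(t)\|=O_p(n^{-1/3}\sqrt L).
\]
The other coefficients in $\hat\varphi_{j,t}$ differ from those in $\varphi_{j,u_j(t),\hat\beta}$ by $O_p(n^{-1/2})$. The regions differ by the null set in \eqref{e:null}. Put $\Phi_t=\varphi_{2,u_2(t),\hat\beta}-\varphi_{1,u_1(t),\hat\beta}$. Proposition \ref{p:rep}, Lemma \ref{l:vc}(a) and Assumption \ref{a:first} now give, with errors $O_p(Ln^{-1/3})$,
\begin{align}
\sqrt n\big[\hat\Delta(t,\hat\beta)-\Delta(t,\hat\beta)\big]&\approx\G_n\Phi_t,&\G_n^e\hat\varphi_t&\approx\G_n^e\Phi_t,\label{e:fit}\\
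\sqrt n\big[\Delta(t,\hat\beta)-\Delta(t,\beta^*)\big]&\approx g(t)'\G_n\psi_\beta,&\hat g(t)'\G_n^e\hat\psi_\beta&\approx g(t)'\G_n^e\psi_\beta.\label{e:grad}
\end{align}
Lemma \ref{l:vc} and the same coefficient bounds also give
\begin{gather}
\Hh\Phi_t=\Hh\varphi_{t,\beta^*}+O_p(n^{-1/4}\sqrt L),\label{e:crude}\\
\|\hat\varphi_t-\varphi_{t,\beta^*}\|_n=O_p(n^{-1/4}),\qquad
\|\hat g(t)'\hat\psi_\beta-g(t)'\psi_\beta\|_n=O_p(n^{-1/3}\sqrt L).\label{e:norms}
\end{gather}

For the rest of this proof we may assume that $\|\psi_\beta\|\le2n^{1/5}$. Indeed, replace $\psi_\beta$ by the centered version of $\psi_\beta1\{\|\psi_\beta\|\le n^{1/5}\}$. With probability at least $1-Mn^{-1/5}$ no observation is truncated, and the centering constant is at most $M/n$. So Assumption \ref{a:first} continues to hold with a larger $M$. The change in $L^2(P)$ is $O(n^{-2/5})$, and the statement being proved does not involve $\psi_\beta$.

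If $|f|\le Cn^{1/5}$ and $\|f\|_2\ge n^{-0.29}$, then $\|f\|_n^2/\|f\|_2^2$ has mean one and variance $O(n^{-0.02})$. Apply this at the values of $t$ attaining $\sigma$, $s$ and $\gamma$, and use \eqref{e:norms}. We find that w.p.a.1
\begin{equation}\label{e:scale}
\hat\sigma\ge\frac\sigma2\ \text{ if }n^{1/4}\sigma\to\infty,\qquad
\hat s\ge\frac s2\ \text{ if }n^{1/4}s\to\infty,\qquad
\hat\gamma\ge\frac\gamma2\ \text{ if }\gamma\ge\frac\eta L.
\end{equation}

\paragraph{Step 2: calibration within $Ln^{-1/4}$.}
Let $\F$ list the functions $\varphi_{t,\beta^*}$ at $n$ equally spaced points of $T$. By \eqref{e:fit}, \eqref{e:crude} and Lemma \ref{l:vc}(b), both $S-Q_{\G_n}(\F)$ and $S_e-Q_{\G_n^e}(\F)$ are $o_p(Ln^{-1/4})$. By Lemma \ref{l:clt}(b), the conditional $a$-quantile of $Q_{\G_n^e}(\F)$ lies between $F_\F^{-1}(a-\varepsilon)$ and $F_\F^{-1}(a+\varepsilon)$ w.p.a.1. By Lemma \ref{l:clt}(a), $Q_{\G_n}(\F)$ and this quantile function are therefore calibrated within zero.

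Lemma \ref{l:transfer} shows that $(S,\hat q)$ is calibrated within every positive multiple of $Ln^{-1/4}$. Using the list of the $\psi_t$, together with \eqref{e:grad}, gives the same conclusion for $(S^*,\hat q^*)$.

If $\sigma\ge n^{-1/5}$, then $\hat\sigma\ge L^4n^{-1/4}$ w.p.a.1 by \eqref{e:scale}. Lemma \ref{l:space} then shows that $(S,\hat q)$ is calibrated within zero. In Steps 3--5 we assume that $\sigma<n^{-1/5}$.

\paragraph{Step 3: the influence functions are nearly supported on small sets.}
Let $D_{t,b}=A_1(t,b)\triangle A_2(t,b)$ and $I=1_{A_2(t,b)}-1_{A_1(t,b)}$. Omitting the arguments $(t,b)$,
\begin{equation}\label{e:phi}
\varphi=\frac y\pi(I-\Delta)-\frac{1-y}{1-\pi}\big[\lambda_2I+(\lambda_2-\lambda_1)(1_{A_1}-t)\big].
\end{equation}
Since $P_0A_1=P_0A_2=t$ and $P_0(A_1\cap A_2)=t-P_0D/2$, a direct calculation gives
\begin{equation}\label{e:var}
\|\varphi\|_2^2=\frac{P_1D-\Delta^2}{\pi}+\frac{\lambda_1\lambda_2P_0D+(\lambda_2-\lambda_1)^2t(1-t)}{1-\pi}.
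\end{equation}
Clearly $|\Delta|\le P_1D$. For $t\in T$, the bound $\lambda_j\ge1/M$ gives $(t-\tl)/M\le R_j\le1-(\tu-t)/M$, so $|\Delta|\le1-(\tu-\tl)/M$. Hence $P_1D-\Delta^2\ge c_0P_1D$. It follows from \eqref{e:var} that at $b=\beta^*$ and $t\in T$, the quantities $P_0D$, $P_1D$ and $|\Delta|$ are at most $Cn^{-2/5}$.

Choose $k=\pm n^{-2/15}$ so that $t+2k\in T$. As $\Delta(\cdot,\beta^*)$ has a bounded third derivative,
\[
\lambda_2-\lambda_1=\frac{4\Delta(t+k,\beta^*)-\Delta(t+2k,\beta^*)-3\Delta(t,\beta^*)}{2k}+O(k^2)=O(n^{-4/15}).
\]
By Assumption \ref{a:smooth}, all these bounds extend to the set $\Gamma$ of pairs with $t\in T(L^2/\sqrt n)$ and $\|b-\beta^*\|\le L^2/\sqrt n$. On $\Gamma$, \eqref{e:phi} gives $|\varphi_{t,b}|\le C(1_{D_{t,b}}+n^{-4/15})$. By H\"older's inequality, any $\chi$ with $P\|\chi\|^3\le C$ satisfies
\begin{equation}\label{e:cov}
\sup_\Gamma\|P\varphi_{t,b}\chi\|\le C(n^{-2/5})^{2/3}+Cn^{-4/15}\le Cn^{-4/15}.
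\end{equation}

\paragraph{Step 4: removing the random time change.}
By \eqref{e:two} and Lemma \ref{l:vc}(b),
\begin{equation}\label{e:time}
\sqrt n\,[t-u_j(t)]=\G_n\kappa^0_{j,t,\beta^*}+O_p(n^{-1/4}\sqrt L).
\end{equation}
We have $\kappa^0_{2,t,\beta^*}-\kappa^0_{1,t,\beta^*}=(1-y)I/(1-\pi)$. Step 3 and Lemma \ref{l:vc}(a) therefore give $u_2(t)-u_1(t)=O_p(n^{-7/10}\sqrt L)$. By Lemma \ref{l:vc}(b),
\[
\Hh\Phi_t=\Hh\varphi_{u_1(t),\hat\beta}+O_p(Ln^{-7/20}).
\]
The function $u_1$ is nondecreasing. By \eqref{e:time} and Lemma \ref{l:vc}(b), its increments over intervals of length $1/n$ are uniformly $O_p(n^{-3/4}\sqrt L)$. So every point of $[u_1(\tl),u_1(\tu)]$ is within this distance of $u_1(T)$. Taking the supremum over the whole interval instead of $u_1(T)$ thus costs $O_p(Ln^{-3/8})$.

For $\theta=(b,t_1,t_2)$, let $q_\Hh(\theta)$ be the supremum over $t\in[t_1,t_2]$ of $|\Hh\varphi_{t,b}|$ or of $\Hh\varphi_{t,b}$, according to the choice of $\langle\cdot\rangle$. Let $\hat\theta=(\hat\beta,u_1(\tl),u_1(\tu))$ and $\theta^*=(\beta^*,\tl,\tu)$. Together with \eqref{e:fit}, we have shown that
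\begin{equation}\label{e:red}
S=q_{\G_n}(\hat\theta)+O_p(Ln^{-1/3}),\qquad S_e=q_{\G_n^e}(\hat\theta)+O_p(Ln^{-1/3}).
\end{equation}
By Assumption \ref{a:first} and \eqref{e:time}, $\sqrt n(\hat\theta-\theta^*)=\G_n\chi+O_p(n^{-1/4}\sqrt L)$, where $\chi$ stacks $\psi_\beta$, $-\kappa^0_{1,\tl,\beta^*}$ and $-\kappa^0_{1,\tu,\beta^*}$.

\paragraph{Step 5: decoupling.}
Cover $[-L,L]^{p+2}$ by disjoint half-open cubes $\Pi_1,\dots,\Pi_m$ of side $\tau^3$, each meeting this set, with centers $z_k$. Then $m=n^{o(1)}$. Let $\theta_k=(b_k,t_{1k},t_{2k})$ be $\theta^*+z_k/\sqrt n$, with its last two coordinates projected onto $[0,1]$. Let $\F_k$ list the functions $\varphi_{t,b_k}$ at $n$ equally spaced points of $[t_{1k},t_{2k}]$, and write $F_k=F_{\F_k}$. For large $n$ all these pairs $(t,b_k)$ lie in $\Gamma$. By \eqref{e:cov}, Lemma \ref{l:clt}(c) applies to every $\F_k$.

Since $\G_n\tilde\chi=O_p(1)$, w.p.a.1 it lies in one of the cubes. Call the index of this cube $\hat k$, and put $\hat k=1$ if there is none. Then $\|\hat\theta-\theta_{\hat k}\|=O_p(\tau^3/\sqrt n)$. By Lemma \ref{l:vc}(b), replacing $\hat\theta$ by $\theta_{\hat k}$ in \eqref{e:red} and passing to the grid costs $O_p(\tau^{3/2}n^{-1/4}\sqrt L)=o_p(\eta)$. The added noise also costs $o_p(\eta)$. Hence
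\begin{equation}\label{e:cell}
S=Q_{\G_n}(\F_{\hat k})+o_p(\eta),\qquad S_e=Q_{\G_n^e}(\F_{\hat k})+o_p(\eta).
\end{equation}
For every $a\in(0,1)$, Lemma \ref{l:clt}(c) gives
\begin{align}
\Pr\big\{Q_{\G_n}(\F_{\hat k})\le F_{\hat k}^{-1}(a)\big\}
&=\sum_{k=1}^m\Pr\big\{\G_n\tilde\chi\in\Pi_k,\ Q_{\G_n}(\F_k)\le F_k^{-1}(a)\big\}+o(1)\notag\\
&=a\sum_{k=1}^m\Pr\{\G_n\tilde\chi\in\Pi_k\}+O(mn^{-c_0})+o(1)\ \to\ a.\label{e:pit}
\end{align}
With probability at least $1-m/n$, the conclusion of Lemma \ref{l:clt}(b) holds for all $k$ at once. The index $\hat k$ is a function of the data and the signs. So w.p.a.1 the conditional $a$-quantile of $Q_{\G_n^e}(\F_{\hat k})$ lies between $F_{\hat k}^{-1}(a-\varepsilon)$ and $F_{\hat k}^{-1}(a+\varepsilon)$.

By \eqref{e:pit}, $Q_{\G_n}(\F_{\hat k})$ and this quantile function are calibrated within zero. By \eqref{e:cell} and Lemma \ref{l:transfer}, $(S,\hat q)$ is calibrated within every positive multiple of $\eta$. With Step 2, this conclusion holds for all values of $\sigma$, which proves (i).

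\paragraph{Step 6: the limiting difference.}
Let $\rho=\eta+L\min\{\gamma,n^{-1/4}\}$. Then $\hat\rho\ge\rho/2$ w.p.a.1. This follows from \eqref{e:scale} if $\gamma\ge\eta/L$, and from $\rho\le2\eta$ otherwise. It therefore suffices to prove calibration within $\rho/2$. If $\gamma>n^{-1/4}$, Step 2 does so.

Suppose that $\gamma\le n^{-1/4}$. Write $\psi_\beta=\Sigma^{1/2}\psi^\circ$ a.s., where $\Sigma=P\psi_\beta\psi_\beta'$, $P\psi^\circ=0$ and $P\|\psi^\circ\|^2\le p$. Then
\[
\sup_T|g(t)'\Hh\psi_\beta|\le\gamma\|\Hh\psi^\circ\|=O_p(\gamma).
\]
By \eqref{e:grad}, both $S^*-S$ and $S_e^*-S_e$ are $O_p(\gamma+Ln^{-1/3})=o_p(\rho)$. Since $\rho\ge\eta$, the pair $(S,\hat q)$ is calibrated within every positive multiple of $\rho$. Lemma \ref{l:transfer} completes the proof. \qed

\subsection*{Proof of Proposition \ref{p:logit}}

Constants may now also depend on $\underline f$. Here $\psi_\beta$, $s$ and $\gamma$ are the untruncated versions; \eqref{e:fit}--\eqref{e:norms} were obtained before truncation. By Assumption \ref{a:logit}(i), there is a constant $K$ such that, for all scalars $a_0$ and vectors $z$,
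\begin{equation}\label{e:design}
E\big[(a_0+W'z)^2\,1\{\|W\|\le K\}\big]\ge c_0(a_0^2+\|z\|^2),
\end{equation}
and likewise with $X$ in place of $W$.

\paragraph{Part (i).}
The lower bound on $f_y$ keeps $\pi$ away from zero and one. Let $Z$ be the regressor vector of model $j$ and $\Lambda$ the logistic function. By \eqref{e:design}, the eigenvalues of $J=E[\Lambda'(Z'\beta_j^*)ZZ']$ are bounded below. The average score at $\beta_j^*$ is $O_p(n^{-1/2})$. Minus the average Hessian at $b_j$ differs from $J$ by at most $O_p(n^{-1/2})+\|b_j-\beta_j^*\|\,\Pn\|Z\|^3$.

Concavity then gives $\hat\beta_j-\beta_j^*=O_p(n^{-1/2})$. Expanding the first order condition gives Assumption \ref{a:first}(i) with $r_n=n^{-1/2}$ and influence function $J^{-1}Z[Y-\Lambda(Z'\beta_j^*)]$. The plug-in version differs from this function by at most $O_p(n^{-1/2})\|Z\|^2$, which gives Assumption \ref{a:first}(ii). Assumption \ref{a:vc} holds because the regions are half-spaces and $V$ has a conditional density.

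Choose $r$ so that $T(r)\subset(0,1)$ and the coefficients on $V$ exceed $1/(2M)$ on $B$. Then the $\vartheta_j(b)$ are bounded and have bounded derivatives up to order three. So do the functions
\[
(c,\vartheta)\mapsto P(Y=y,\ V+W'\vartheta>c)=E\int_{c-W'\vartheta}^\infty f_y(v|W)\,dv,
\]
and their $c$-derivatives are bounded away from zero on bounded sets. Let $\bar c(t,\vartheta)$ be the cutoff of $V+W'\vartheta$ at rate $t$. By Markov's inequality it is bounded for $t\in T(r)$ and bounded $\vartheta$. By the implicit function theorem, $\bar c$ and the ROC curve have bounded derivatives up to order three in $(t,\vartheta)$, and the slope of the curve is bounded below. This is Assumption \ref{a:smooth}(i).

Two regions with parameters $(c,\vartheta)$ and $(c',\vartheta')$ disagree when $V$ lies between $c-W'\vartheta$ and $c'-W'\vartheta'$. This event has probability at most $2ME|c-c'-W'(\vartheta-\vartheta')|$, which gives Assumption \ref{a:smooth}(ii). For bounded parameters, \eqref{e:design} and the lower bound on $f_1$ show that its $P_1$-probability is at least $c_0\|\vartheta-\vartheta'\|$.

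Fix $t\in T$ and let $\hat D=\hat A_1(t,\hat\beta)\triangle\hat A_2(t,\hat\beta)$. Keep only the observations with $Y_i=1$ in $\|\hat\varphi_t\|_n^2$. Using $|\Delta|\le1-c_0$ and Lemma \ref{l:vc}(a), we get w.p.a.1
\[
\hat\sigma^2\ge\hat P_1\hat D-\hat\Delta(t,\hat\beta)^2\ge c_0\hat P_1\hat D\ge c_0\|d(\hat\beta)\|-CL/n .
\]
Let $\hat\beta_\circ$ be the estimated coefficient on one component of $W_2$, so that $\|d(\hat\beta)\|\ge c_0|\hat\beta_\circ|$ w.p.a.1. Its influence function has a bounded third moment. Its variance is bounded below, by \eqref{e:design} and because $|Y-\Lambda(\tilde X'\beta_2^*)|\ge c_0$ when $\|X\|\le K$. By the Berry--Esseen theorem, $\sqrt n|\hat\beta_\circ|\ge1/L$ w.p.a.1, whatever the pseudo-true value. Thus
\begin{equation}\label{e:low}
\hat\sigma\ge n^{-1/4}/L\quad\text{w.p.a.1},
\end{equation}
and Proposition \ref{p:main}(iii) applies.

\paragraph{Part (ii).}
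If $s>0$, then \eqref{e:norms} and the law of large numbers give $\hat s\ge s/2$ w.p.a.1, and Proposition \ref{p:main}(iii) applies.

Suppose that $s=0$. Since $f_1>0$, for almost every $w$ we have $\psi_t(1,v,w)=0$ for almost every $v$. By \eqref{e:phi} and the continuity of $\psi_\beta$, the step function $v\mapsto I(v,w)$ then agrees almost everywhere with a continuous function. Hence the two thresholds for $V$ coincide for almost every $w$, and \eqref{e:design} gives $\vartheta_1^*=\vartheta_2^*$. So $\varphi_{t,\beta^*}=0$ and $\gamma=0$. By \eqref{e:norms}, $\hat\gamma=O_p(n^{-1/3}\sqrt L)$. With \eqref{e:low}, w.p.a.1 we have $\hat\rho\le2\eta$ and $\hat s\ge\hat\sigma-\hat\gamma\ge L^3\hat\rho$. Proposition \ref{p:main}(iii) applies again.

\paragraph{Part (iii).}
Now $\sigma=0$, so Steps 3--5 above are in force. Take a deterministic sequence $\theta_n=(b_n,t_{1n},t_{2n})=\theta^*+O(n^{-1/2})$ with $\sqrt n\,d(b_n)\to z$. We first show that
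\begin{equation}\label{e:gauss}
n^{1/4}L^{-1/2}q_\G(\theta_n)\to_p\omega(z).
\end{equation}
Implicit differentiation gives $\nabla_\vartheta\bar c(t,\vartheta^*)=\mu(t)$. The set $D_t=D_{t,b_n}$ consists of the points where $V$ lies between the two thresholds $\bar c(t,\vartheta_j(b_n))-W'\vartheta_j(b_n)$, $j=1,2$. These differ by $(\mu(t)-W)'d(b_n)+O(1/n)$, and $D_t$ lies in the slab
\begin{equation}\label{e:slab}
|V+W'\vartheta^*-c_t|\le C(1+\|W\|)/\sqrt n .
\end{equation}
Since $f_y$ is Lipschitz in $v$, uniformly in $t$,
\[
\sqrt n\,P(Y=y,\ X\in D_t)=E\big[|(W-\mu(t))'z|\,f_{y,t}(W)\big]+o(1).
\]
At $b_n$, both $\Delta$ and $\lambda_2-\lambda_1$ are $O(n^{-1/2})$. So \eqref{e:var} gives $\sqrt n\|\varphi_{t,b_n}\|_2^2=\nu(t,z)+o(1)$ uniformly in $t$. The function $\nu$ is continuous.

For the upper bound in \eqref{e:gauss}, use a grid of mesh $n^{-1/2}/L$. By Lemma \ref{l:vc}(b), passing to the grid costs $O_p(n^{-1/4})$. The grid has $O(L\sqrt n)$ points, so a union bound gives
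\[
q_\G(\theta_n)\le n^{-1/4}\sqrt{2\log(L\sqrt n)}\,[\omega(z)+o_p(1)]=n^{-1/4}\sqrt L\,[\omega(z)+o_p(1)].
\]

If $\omega(z)=0$, the lower bound follows by considering a single $t$. Otherwise, fix a small $\varepsilon>0$ and a closed interval of positive length, interior to $T$, on which $\nu(t,z)^{1/2}>(1-\varepsilon)\omega(z)$. Take a grid of mesh $n^{-1/2+\varepsilon}$ in this interval. Distinct grid points have $|c_t-c_{t'}|\ge c_0n^{-1/2+\varepsilon}$. By \eqref{e:slab}, $D_t\cap D_{t'}$ therefore requires $1+\|W\|\ge c_0n^\varepsilon$, and has probability at most
\[
Cn^{-1/2}E\big[(1+\|W\|)1\{1+\|W\|\ge c_0n^\varepsilon\}\big]=o(n^{-1/2}).
\]
By \eqref{e:phi}, $|\varphi_{t,b_n}|\le C(1_{D_t}+n^{-1/2})$. Hence the correlations of the $\G\varphi_{t,b_n}$ over the grid are eventually below $\varepsilon$. By Slepian's inequality, the maximum of their standardized versions stochastically dominates $\sqrt\varepsilon N_0+\sqrt{1-\varepsilon}\max_kN_k$. Here the $N_k$ are i.i.d.\ standard normal, and the maximum runs over at least $c_0n^{1/2-\varepsilon}$ of them. This variable is at least $\sqrt{(1-\varepsilon)(1-2\varepsilon)L}\,(1+o_p(1))$. Letting $\varepsilon\to0$ proves \eqref{e:gauss}.

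We have $Q_\G(\F_k)=q_\G(\theta_k)+o_p(\eta)$, and $\omega$ is continuous. A subsequence argument turns \eqref{e:gauss} into
\[
n^{1/4}L^{-1/2}F_k^{-1}(a)=\omega\big(\sqrt n\,d(b_k)\big)+o(1)
\]
for every $a\in(0,1)$, uniformly over cubes with $z_k$ in a bounded set. By \eqref{e:cell} and \eqref{e:pit}, $S$ lies within $\eta$ of $[F_{\hat k}^{-1}(\varepsilon),F_{\hat k}^{-1}(1-\varepsilon)]$ with limiting probability at least $1-2\varepsilon$. By Step 5 and Lemma \ref{l:transfer}, $\hat q(1-\alpha)$ lies within $\eta$ of the same interval w.p.a.1 when $\varepsilon$ is small. Also $z_{\hat k}=O_p(1)$ and $\sqrt n\|b_{\hat k}-\hat\beta\|\to_p0$. Therefore both $S$ and $\hat q(1-\alpha)$ equal
\[
n^{-1/4}\sqrt L\,\big[\omega(\sqrt n\,d(\hat\beta))+o_p(1)\big],
\]
and the joint limit follows. The coordinate of $\xi$ that corresponds to $\hat\beta_\circ$ is nondegenerate, and \eqref{e:design} gives $\omega(z)>0$ for $z\ne0$. So $\omega(\xi)>0$ almost surely.

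If $\psi_t=0$ for all $t$, then $\gamma=0$. By \eqref{e:grad} and \eqref{e:norms}, $S^*-S$, $S_e^*-S_e$ and $\hat\rho$ are all $O_p(\eta)$. With Lemma \ref{l:transfer}, this gives the second limit. Since $\Delta(\cdot,\beta^*)=0$, it also gives \eqref{e:kiefer}.

Finally, fix $t$. By \eqref{e:fit} and \eqref{e:grad}, $\sqrt n\hat\Delta(t,\hat\beta)=\G_n\Phi_t+o_p(n^{-1/4})$. Apart from terms with coefficients $O_p(n^{-1/2})$, $\Phi_t$ is a bounded combination of indicators from $\mathcal D$. With probability close to one, these events lie in the slab \eqref{e:slab} with a large constant $C$. The slab has probability $O(n^{-1/2})$, so \eqref{e:env} gives $\G_n\Phi_t=O_p(n^{-1/4})$.

\paragraph{Part (iv).}
Let $\delta=\|\vartheta_2^*-\vartheta_1^*\|$ and $\bar\Delta=\sup_T\Delta(t,\beta^*)$. Fix $t\in T$, and let $k$ be the value of the log odds $\tilde X'\beta_2^*$ on the boundary of $A_2(t,\beta^*)$. Under correct specification $f_1=e^{\tilde x'\beta_2^*}f_0$. Since $E[(1-Y)I]=0$,
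\[
\pi\Delta(t,\beta^*)=E\big[(1-Y)(e^{\tilde X'\beta_2^*}-e^k)I\big]=E\big[(1-Y)\,|e^{\tilde X'\beta_2^*}-e^k|\,1_{D_{t,\beta^*}}\big].
\]
On $\{\|W\|\le K\}\cap D_{t,\beta^*}$, the absolute difference is at least $c_0$ times the distance of $V$ from the threshold of model 2. Integrating over $V$ and using \eqref{e:design} gives $\bar\Delta\ge c_0\delta^2$.

The same identity, with any $\vartheta$ in place of $\vartheta_1^*$, shows that $\vartheta_2^*$ maximizes the ROC curve at $t$. Hence $g_2=0$ and $\|g_1\|\le C\delta$. Smoothness in $\vartheta$ also bounds $P(X\in D_{t,\beta^*})$, $|\Delta|$ and $|\lambda_2-\lambda_1|$ by $C\delta$. By \eqref{e:phi}, Lemma \ref{l:vc}(a) and \eqref{e:fit}--\eqref{e:crude},
\[
\sqrt n\sup_T\big|\hat\Delta(t,\hat\beta)-\Delta(t,\beta^*)\big|+\hat q^*(1-\alpha)+\hat\rho
=O_p\big(\sqrt L\,\bar\Delta^{1/4}+Ln^{-1/4}\big).
\]
The right side is $o_p(\sqrt n\,\bar\Delta)$ when $(n/L)^{2/3}\bar\Delta\to\infty$. The test therefore rejects w.p.a.1. \qed

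\end{document}
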